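# The memory required for oracally efficient spline smoothing of additive models

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G08; secondary 62G15, 62M10, 68Q17

*Keywords:* B spline; Backfitting; Memory; Mixing; Oracle efficiency; Undersmoothing

## Abstract

We determine, up to logarithmic factors, the memory needed to estimate one component of an additive model, in the supremum norm, as well as if the other components were known. The data are geometrically mixing, the errors satisfy a moment condition, and a fixed number of covariates have an unknown density bounded above and below on the unit cube. If the target has Hölder smoothness $s\ge1$ and the other components have smoothness $\beta>s/(2s+1)$, the answer is $n^\vartheta$ bits, where
$$\vartheta=\max\left\{\frac1{2s+1},\ \frac{s-\beta}{\beta(2s+1)},\ \frac{2s}{\beta(2s+1)}-1\right\}.$$
For known smoothness, a spline estimator attains this bound in one pass and nearly linear time. No algorithm whose product of passes and bits is smaller, by a sufficient power of $\log n$, attains even the oracle rate. This holds already for independent data with Gaussian errors. For $\beta\ge1/2$, root-$n$ estimation of the slope in a partially linear model with such a design likewise requires a product of $n^{1/(2\beta)}$, up to logarithms.

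## 1. Introduction

Additive structure allows multivariate data to be smoothed at univariate rates. We consider a strictly stationary sequence $(\mathbf X_i,Y_i)$, $1\le i\le n$, with
$$Y_i=m_0+\sum_{\gamma=1}^d m_\gamma(X_{i\gamma})+\varepsilon_i,\qquad E(\varepsilon_i\mid\mathbf X_i)=0,\qquad Em_\gamma(X_{i\gamma})=0. \tag{1}$$
This covers additive regression and, when the covariates include lagged responses, the nonlinear additive autoregression of Chen and Tsay [1]. An oracle who knew $m_0,m_2,\dots,m_d$ would estimate $m_1$ by smoothing
$$Y_{i1}=m_1(X_{i1})+\varepsilon_i \tag{2}$$
against $X_{i1}$. An estimator is oracally efficient if it is asymptotically equivalent to this smoother.

Two-step estimators with this property were given by Linton [12], Horowitz, Klemelä and Mammen [8], and Wang and Yang [19]. Wahl [18] obtained the oracle risk bound in $L^2$ under the condition $\beta>s/(2s+1)$, where $s$ and $\beta$ are the smoothness indices of the target and of the nuisance components. See [6] for sparse models and [9] for recent work on confidence bands. Song and Yang [17] used splines in both steps to combine oracle efficiency, a simultaneous band and fast computation. They doubted that the computing cost could be lowered further without losing the first two properties.

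These two-step methods all build an undersmoothed pilot. In [17] it has order $n^{2/5}\log n$ coefficients, while the final estimator has order $n^{1/5}$. Is this extra cost an artifact of the method, or is it forced by not knowing the other components? As the running time can be made nearly linear, the resource at issue is memory.

Zhang and Simon [21], Quan and Lin [14], and Chen and Klusowski [2] estimate a whole regression function online, with memory close to what is needed to store the answer. Yang and Yao [20] give an online form of smooth backfitting. We know of no memory lower bound caused by a nuisance function that need not be reported.

We find the memory exponent for $s\ge1$ throughout Wahl's range. There are three regimes.

- If $\beta\ge s/2$, the oracle's own memory suffices, up to logarithms. For twice differentiable $m_1$ this is $n^{1/5}$, even when the other components are only Lipschitz.
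- If $1/2\le\beta<s/2$, the memory is the size of an undersmoothed pilot divided by the number of final knots.
- If $s/(2s+1)<\beta<1/2$, the memory is the square of the pilot size divided by $n$. Its exponent tends to one at the lower endpoint.

The upper bound comes from backfitting on randomly chosen cells of a fine partition that is never stored. It borrows the idea of randomly sparsified iteration [11] and the median of means [13].

The lower bounds apply to every algorithm, with any number of passes. Their priors put the same random signs in the design and in the regression function, as in [15], and the third regime hides the location of the signal, as in [16]. The closest memory bounds concern uniformity testing: see Diakonikolas et al. [5] for one pass, and Li and Lyu [10], who reduce several passes to two-player problems. Our two-party inequality, Lemma A.3, is related to that of Hadar et al. [7], and it uses the classical information-theoretic device of conditioning in opposite orders. The new step is to turn it into a change of measure that preserves marginal laws. It can then be composed over all time scales, with every information cost evaluated under one hypothesis.

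Section 2 defines the estimator and states the results. Section 3 gives the decompositions behind the proofs, and Section 4 works out the twice differentiable case. The proofs are in the Appendix.

## 2. The sampled-cell spline estimator

Put $L=\log n$ and
$$r_n=n^{-s/(2s+1)},\qquad \nu=\frac1{2s+1},\qquad \kappa=\frac{s}{\beta(2s+1)},\qquad \vartheta=\max\{\nu,\kappa-\nu,2\kappa-1\}.$$
A pilot needs $n^\kappa$ cells to have bias of order $r_n$.

A *$(p,S)$-algorithm* reads the observations in time order $p$ times and keeps $S$ bits between consecutive observations. Its update maps are arbitrary measurable functions, which may depend on $n$, the position, the pass and a free random seed. Its output is a function of the seed and of the states at the ends of the passes.

Let $\mathbf b=(b_J)$ be the B splines of order $\lceil s\rceil$ on $N$ equal subintervals of $[0,1]$, normalized to sum to one. The oracle smoother $\tilde m_1$ is the least squares fit of $Y_{i1}$ on $\mathbf b(X_{i1})$, $1\le i\le n$.

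Our estimator uses $K_0$ equal coarse cells of $[0,1]$, each divided into $K/K_0$ equal fine cells. Let $V_K$ be the space of piecewise polynomials of degree less than $\beta$ on the fine cells.

A *local fit* of a response $F$ on a cell of coordinate $\gamma$ is the least squares polynomial from the next $M$ observations whose coordinate $\gamma$ falls in that cell. We use the polynomial basis orthonormal for the uniform law on the cell. A batch is discarded and replaced if its empirical Gram matrix has an eigenvalue below $c_f/(2C_f)$, with $c_f,C_f$ as in (A4) below.

A *run* on a response $R$ starts from $u=(u_1,\dots,u_d)=0$ and makes $J_n=\lceil L^2\rceil$ sweeps. In a sweep, the following is done for each $\gamma$ in turn, on fresh observations.

1. Choose one fine cell uniformly in each coarse cell, independently.
2. On these cells, in parallel, compute the local fits of $R-\sum_{j\ne\gamma}u_j(X_j)$.
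3. Let $u_\gamma'$ be $K/K_0$ times the fit on the chosen cells, and zero elsewhere.

The sweep ends with the update $u\leftarrow(1-d^{-1})u+d^{-1}u'$. Thus $u$ has at most $dJ_nK_0$ nonzero pieces.

Let $D\ge L^{13}$ be a fixed power of $L$, and put $n_0=\lfloor n/D\rfloor$ and $q=\lceil L^5\rceil$. Steps 1 and 2 below retain only every $q$th of the first $n_0$ observations. If these run out, the output is zero.

**Step 1.** Make $2J_n+1$ runs on $Y$, with $K$ replaced by $K_0$ and with batch size $M_0=\lfloor n_0/(K_0L^{12})\rfloor$. Their coefficientwise median is the coarse pilot $(\check m_1,\dots,\check m_d)$.

**Step 2.** Put $M=\lceil D^2K/K_0\rceil$. Make $2J_n+1$ groups of $n_1=\lfloor n_0/(MKL^{12})\rfloor$ runs on $Y-\sum_\gamma\check m_\gamma(X_\gamma)$. After each run, average
$$N\,\mathbf b(X_1)\sum_{\gamma\ge2}u_\gamma(X_\gamma)$$
over the next $MK$ retained observations, and then erase $u$. Average the results within each group. Let $\hat{\boldsymbol\Psi}$ be the coordinatewise median over groups.

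**Step 3.** Let $E_n'$ denote the average over all observations with $i>n_0+q$. Put $\hat Y_{i1}=Y_i-\sum_{\gamma\ge2}\check m_\gamma(X_{i\gamma})$ and $\hat{\mathbf G}=NE_n'\,\mathbf b\mathbf b^T$. The estimator $\hat m_1$ is
$$\mathbf b(x)^T\hat{\mathbf G}^{-1}\big\{NE_n'(\mathbf b\,\hat Y_{1})-\hat{\boldsymbol\Psi}\big\}, \tag{3}$$
centered so that $E_n'\hat m_1=0$.

Responses are clipped at $\pm n$, and all numbers are kept to $\lceil L^4\rceil$ binary places.

We make the following assumptions, with $d\ge2$ fixed.

**(A1)** *For some $s\ge1$ and $\beta>s/(2s+1)$, the Hölder norm of order $s$ of $m_1$, the Hölder norms of order $\beta$ of $m_2,\dots,m_d$, and $|m_0|$ are at most $C_m$.*

**(A2)** *The strong mixing coefficients of $(\mathbf X_i,\varepsilon_i)$ satisfy $\alpha(k)\le C_\alpha e^{-\lambda_0k}$, with $\lambda_0>0$.*

**(A3)** *$E(|\varepsilon_i|^{2+\delta_0}\mid\mathbf X_i)\le C_\varepsilon$ for some $\delta_0>1/s$.*

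**(A4)** *$\mathbf X_i$ takes values in $[0,1]^d$ and has a density $f$ with $0<c_f\le f\le C_f$.*

**(A5)** *The tuning constants satisfy $D\le N\le K_0$, $N\le n^{\nu+o(1)}$, $K_0\mid K$, $D^2K\le K_0^{2\beta+1}$ and $D^4K^2\le nK_0$.*

Let $\mathcal M$ be the class of models (1) satisfying (A1)–(A4). Its constants are fixed, and are chosen to admit independent data with $1/2\le f\le3/2$ and standard normal errors.

**Remark 1.** For $s=2$, the mixing and moment conditions are those of [17]. Unlike [17], we require the covariates to lie in the cube, and we do not require $f$ to be continuous. The estimator uses $s,\beta,c_f$ and $C_f$.

**Theorem 1.** *Fix $k>0$ and let $n^\nu L^{-k}\le N\le n^\nu L^k$. There are a constant $C$ and tuning constants for which $\hat m_1$ is computed in one pass, with $n^\vartheta L^C$ bits and $nL^C$ operations, and*
$$\sup_{\mathcal M}P\big(\|\hat m_1-\tilde m_1\|_\infty>r_nL^{-k}\big)\to0 .$$

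The oracle's error is at most $r_n$ times a power of $L$ (Proposition A.1). The next theorem therefore shows that $\vartheta$ cannot be lowered.

**Theorem 2.** *For every $k>0$ there is a constant $C$ such that the outputs $\hat m$ of any $(p,S)$-algorithms with $pS\le n^\vartheta L^{-C}$ satisfy*
$$\liminf_{n\to\infty}\ \sup_{\mathcal M}P\big(\|\hat m-m_1\|_\infty>r_nL^{k}\big)\ge\tfrac12 .$$
*This remains true on the subclass with independent observations, continuous $f$, standard normal errors independent of the covariates, and $m_3=\dots=m_d=0$.*

For $\beta\ge1/2$ we also describe the loss of accuracy below the threshold.

**Theorem 3.** *Let $1/2\le\beta\le s$.*

*(i) There is a constant $C$ such that, if $pS\le n$, the conclusion of Theorem 2 holds with $r_nL^k$ replaced by $(npS)^{-\beta/(2\beta+1)}L^{-C}$. This is so even if $m_1$ is known to be linear.*

*(ii) If $n^{1/\{4\beta(\beta+1)\}}\le S\le n$, then the minimax rate in probability over $\mathcal M$, for $(1,S)$-algorithms and supremum norm loss, is*
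$$n^{-s/(2s+1)}+S^{-s}+(nS)^{-\beta/(2\beta+1)}$$
*up to powers of $L$.*

By (i), root-$n$ estimation of a single slope requires $pS\ge n^{1/(2\beta)}L^{-C}$. The entire nuisance function can be stored at its own optimal accuracy in about $n^{1/(2\beta+1)}$ bits, which is polynomially fewer.

**Remark 2.** Theorem 1 transfers simultaneous bands from the oracle. Let $\sigma_n(x)$ be a supplied scale, random or not, with $P(\inf_x\sigma_n(x)\ge r_nL^{2-k})\to1$. Suppose that, for some $0<a_n\le L$ and $t_n$,
$$a_n\Big\{\sup_x|\tilde m_1(x)-m_1(x)|/\sigma_n(x)-t_n\Big\}$$
has a continuous limit law. Replacing $\tilde m_1$ by $\hat m_1$ changes this statistic by $O_p(1/L)$, so the corresponding bands have the same limiting coverage. Conversely, Theorem 2 applies to the center of a band. Below the memory threshold, no band of half-width at most $r_nL^k$ has uniform asymptotic coverage above $1/2$.

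## 3. Decomposition

We first consider the estimator. After Step 1,
$$Y-\sum_\gamma\check m_\gamma(X_\gamma)=\sum_\gamma\rho_\gamma(X_\gamma)+\varepsilon,$$
where $\rho_\gamma$ equals $m_\gamma-\check m_\gamma$ up to a constant. Let $\rho_-$ be $\sum_{\gamma\ge2}\rho_\gamma(X_\gamma)$ plus any constant, and put $\boldsymbol\Psi=NE(\mathbf b\rho_-)$, with the pilot held fixed. Let $\tilde m_1'$ be the oracle smoother on the sample of Step 3. Up to an additive constant, (3) equals
$$\tilde m_1'+\mathbf b^T\hat{\mathbf G}^{-1}\{NE_n'(\mathbf b\rho_-)-\boldsymbol\Psi\}+\mathbf b^T\hat{\mathbf G}^{-1}(\boldsymbol\Psi-\hat{\boldsymbol\Psi}). \tag{4}$$
Undersmoothing makes $\boldsymbol\Psi$ negligible, whereas Step 2 estimates it. A run is a poor estimate of $\rho$ at any one point. However, it is nearly unbiased, and its linear functionals have small variance.

We now construct the models for the lower bounds. Here $N$ and $K$ are parameters of the construction, unrelated to (A5), and $r$ is an amplitude. Divide the range of $x_1$ into $N$ equal *bins*, indexed by $j$, and that of $x_2$ into $K$ equal *cells*, indexed by $c$.

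Take $\psi$ with $\int_0^1\psi=0$ and $\|\psi\|_\infty=1$. Either $N=1$ and $\psi(x)=2x-1$, or $\psi$ is smooth with compact support in $(0,1)$. Let $\psi_j$ be $\psi$ rescaled to bin $j$, and zero elsewhere. Let $\varphi_c$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to one on cell $c$ and zero outside cells $c-1,c,c+1$. For independent uniform signs $A=(a_{jc})$, the design density is
$$f_A(\mathbf x)=1+\tfrac12a_{jc}\psi_j(x_1)\qquad(x_1\text{ in bin }j,\ x_2\text{ in cell }c).$$
Given $A$, the observations are independent and the errors are standard normal. Under the null hypothesis the regression function is zero. Under alternative $j$ it is
$$m(\mathbf x)=r\sum_c a_{jc}\varphi_c(x_2)-\tfrac r2\psi_j(x_1). \tag{5}$$

After centering the components, these models belong to $\mathcal M$ if $r\max(K^\beta,N^s)\le c_0$, for a small constant $c_0$. The oscillation of $m_1$ is zero under the null and at least $r/2$ under each alternative. Hence an estimator with error below $r/8$ distinguishes them. Replacing $f_A$ by a continuous density within $n^{-2}$ of it in $L^1$, with the same bounds, changes probabilities by $o(1)$. We will bound Bayes error probabilities, so we may fix the algorithm's seed.

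Generate each covariate vector from the uniform density with probability $1/2$, calling it *free*, and from $2f_A-1$ otherwise. The algorithm does not see this label. Fix $j$ and write $a_c=a_{jc}$. An observation *touches* $c$ if it is not free and lies in bin $j$ and cell $c$. Only such observations involve $a_c$ in the likelihood of the labelled design.

Set $\chi_c=\varphi_c(X_2)$, except in bin $j$ and cell $c$, where
$$\chi_c=2\{1-\psi_j^2(X_1)/4\}\,1(\text{free}).$$
There the conditional probability of being free is $1/(2f_A)$, so $E(a_c\chi_c\mid\mathbf X,A)=a_c-\psi_j(X_1)/2$. Thus
$$\mu=r\sum_ca_c\chi_c$$
has conditional mean (5), and $\chi_c=0$ for every observation that touches $c$.

Given $(\mathbf X,A)$, the law of $\mu+\varepsilon$ is $N(m(\mathbf X),1)$ outside bin $j$. Inside bin $j$ it is a mixture of normals with the same mean and shifts $O(r)$, so its chi-square distance from $N(m(\mathbf X),1)$ is $O(r^4)$. We may therefore use the responses $\mu+\varepsilon$ whenever
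$$nr^4/N\to0. \tag{6}$$

Let observations arrive at the times $t$ of a unit Poisson process on $[0,n']$, where $n'$ is the least multiple of a block length $T$ with $n'\ge2n$. The algorithm reads the first $n$ of them, which exist with probability $1-o(1)$. From now on its state includes a counter, capped at $n$. For a drift $v=(v_t)$, let $\mathsf L(v)$ be the law of the output when the responses are $v_t+\varepsilon_t$, averaged over $A$.

The blocks of length $T$ form generation $0$. Halving them repeatedly gives generations $i=1,\dots,i_n=\lceil4\log_2n\rceil$, of length $T_i=2^{-i}T$. Let $I_i(t)$ be the interval of generation $i$ containing $t$, and let $I'$ denote the sibling of $I$. Each cell is touched at rate $\lambda=1/(2NK)$, whatever $A$ is. Put $r'=re^{-\lambda T_{i_n}}$ and
$$U_{c,I}=e^{\lambda|I|}\,1(c\text{ is untouched during }I),\qquad w_t=r'\sum_ca_c\chi_{c,t}U_{c,I_0(t)} .$$
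We will always have $n'\le n^{1+o(1)}$. So with probability $1-o(1)$, no interval of the last generation contains two arrivals. On that event, the identity $U_{c,I\cup I'}=U_{c,I}U_{c,I'}$ gives
$$w_t-\mu_t=r'\sum_{i=1}^{i_n}\sum_ca_c\chi_{c,t}\,U_{c,I_i(t)}\big(U_{c,I_i(t)'}-1\big). \tag{7}$$

Within a block, $w$ involves only signs that the design of that block does not reveal. Each term of (7) has a centered factor that comes from another time interval. To detect either drift, an algorithm must carry information from one interval to another. Propositions A.2 and A.3 quantify how much.

## 4. Example

Take $s=2$, as in [17], so that $r_n=n^{-2/5}$. Table 1 compares $\vartheta$ with the exponents for storing an undersmoothed pilot and for storing a nuisance component at its own optimal accuracy.

**Table 1.** Memory exponents for $s=2$.

| $\beta$ | $2$ | $1$ | $2/3$ | $1/2$ | $4/9$ |
|---|---|---|---|---|---|
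| Undersmoothed pilot, $\kappa$ | $1/5$ | $2/5$ | $3/5$ | $4/5$ | $9/10$ |
| Nuisance component, $1/(2\beta+1)$ | $1/5$ | $1/3$ | $3/7$ | $1/2$ | $9/17$ |
| Oracle efficiency, $\vartheta$ | $1/5$ | $1/5$ | $2/5$ | $3/5$ | $4/5$ |

The constant spline pilot of [17] corresponds to the column $\beta=1$, where the exponent can be halved. For $2/5<\beta<1$, ignorance of the other components costs nothing in first-order accuracy, but it costs a power of $n$ in memory.

These statements are asymptotic. The logarithmic factors are large and have not been optimized, and we make no claim about finite samples. The lower bounds use exogenous covariates whose densities have no common modulus of continuity. They do not address the smaller classes of uniformly smooth designs or pure autoregressions.

## Appendix

We write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le L^Cb$, for large $n$. In both cases $C$ depends only on $\mathcal M$ and on the fixed functions of Section 3. The symbol $c_1$ denotes a positive constant. TV and KL denote total variation distance and Kullback–Leibler divergence, and $\mathrm I$ denotes mutual information.

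### A.1. Propositions

**Proposition A.1.** *Under (A1)–(A5) with $\beta\le s$, the estimator uses $\lessapprox K_0$ bits and $\lessapprox n$ operations. With probability tending to one uniformly on $\mathcal M$,*
$$\|\hat m_1-\tilde m_1\|_\infty\lessapprox K^{-\beta}+\Big(\frac{DK}{nK_0}\Big)^{1/2}+\Big(\frac N{nD}\Big)^{1/2},\qquad \|\tilde m_1-m_1\|_\infty\lessapprox N^{-s}+\Big(\frac Nn\Big)^{1/2}.$$

The next two propositions concern the models of Section 3. We assume $K\le T\le n^{1+o(1)}$, $\lambda T\le1$ and $r^2T/K\le n^{-c_1}$, and put
$$\Delta=\frac{n'r^2T\,(pS+r^2T)}{NK^2}.$$
The bounds are uniform over $(p,S)$-algorithms.

**Proposition A.2.** *The following quantities are at most $L^C\Delta^{1/2}+o(1)$:*

*(a) $\mathrm{TV}\{\mathsf L(\mu),\mathsf L(w)\}$, if $N=1$;*

*(b) the average over $j$ of $\mathrm{TV}\{\mathsf L(0),\mathsf L(\mu-w)\}$, for any $N$.*

**Proposition A.3.** *(a) If $N=1$ and $T=K$, then $\mathrm{TV}\{\mathsf L(w),\mathsf L(0)\}\le L^C\Delta^{1/2}+o(1)$.*

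*(b) If $T=2n$, then $\mathrm{TV}\{\mathsf L(\mu-w),\mathsf L(\mu)\}\le L^Cnr^2K^{-1/2}+o(1)$, uniformly in $j$.*

**Proof of Theorem 1.** Replacing $\beta$ by $\min(\beta,s/2)$ does not change $\vartheta$, so we assume $\beta\le s/2$. Then $\vartheta<\kappa$.

We also have $(2\beta+1)\vartheta\ge\kappa$. For $\beta\ge1/2$ this follows from $2\vartheta\ge\nu+(\kappa-\nu)$. For $\beta<1/2$ it follows from
$$(2\beta+1)(\kappa-\nu)-\kappa=\nu(2s-2\beta-1)>0 .$$

Take $D=L^{a}$, and take powers of two $K\asymp n^\kappa L^{a'}$ and $K_0\asymp n^\vartheta L^{a''}$. Choose $a$ and $a'$ so that the third and first terms in Proposition A.1, including the hidden logarithms, are $o(r_nL^{-k})$. The inequalities above, with $\vartheta\ge\nu$, $\vartheta\ge\kappa-\nu$ and $\vartheta\ge2\kappa-1$, show that a large $a''$ does the same for the second term and ensures (A5). □

**Proof of Theorem 3.** (i) Take $N=1$, linear $\psi$, and
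$$T=K=\big\lceil(npSL^a)^{1/(2\beta+1)}\big\rceil,\qquad r=c_0K^{-\beta}.$$
Since $\beta\ge1/2$ and $pS\le n$, we have $r^2K\le1$ and
$$\Delta\lesssim npS\,K^{-2\beta-1}+pS\,K^{-2\beta}\lesssim L^{-a/2}.$$
Also $nr^4\le\Delta$, so (6) holds. For large $a$, Propositions A.2(a) and A.3(a) give $\mathrm{TV}\{\mathsf L(\mu),\mathsf L(0)\}\to0$. The error is therefore at least $r/8$ with average probability at least $1/2-o(1)$.

(ii) Consider a uniform design, zero nuisance components, and the $2^N$ functions $r\sum_j\pm\psi_j$ with $N\asymp r^{-1/s}$. They are $2r$ apart, and for each seed there are at most $2^{pS}$ outputs. Hence
$$\text{the average probability of an error below }r\text{ is at most }2^{pS-N}. \tag{A.1}$$
This gives the term $S^{-s}$. The term $r_n$ follows by testing zero against one bump of width $n^{-\nu}$ and height $r_n/L$, for which the KL divergence tends to zero. Part (i) gives the last term.

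For the upper bound we may assume $S\le n^{1/(2\beta)}$, since at that value the asserted rate is already $r_n$. Take $D=L^{13}$ and powers of two $K_0\asymp SL^{-a}$ and $K\asymp(nS)^{1/(2\beta+1)}L^{-a'}$. If $K_0>K$, lower $K_0$ to $K$, which changes it only by a logarithmic factor. Put $N=\min(K_0,\lfloor n^\nu\rfloor)$. We have $S^{(2\beta+1)^2}\ge nS$ and $\beta\ge1/2$. Choosing first $a$ and then $a'$ large therefore gives the memory bound and (A5). Proposition A.1 completes the proof. □

**Proof of Theorem 2.** If $\beta\ge s/2$, apply (A.1) with $r=r_nL^{k+1}$. If $1/2\le\beta<s/2$, apply Theorem 3(i), noting that $(1+\kappa-\nu)\beta/(2\beta+1)=s\nu$.

Let $\beta<1/2$, so that $1-\nu<\kappa<1$ and $\vartheta=2\kappa-1$. Take
$$r=r_nL^{k+1},\qquad K=\lfloor(c_0/r)^{1/\beta}\rfloor,\qquad N=\lfloor(c_0/r)^{1/s}\rfloor,\qquad T=2n.$$
Up to powers of $L$ depending on $k$, we have $K=n^\kappa$ and $N=nr^2=n^\nu$. Since $\nu\le1/3$, we have $\kappa>2\nu$ and $2\kappa-1>\nu$. Thus (6) and the hypotheses of the propositions hold, and $nr^2K^{-1/2}$ is polynomially small.

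Up to the same powers of $L$, $\Delta=(pS+n^\nu)n^{1-2\kappa}$. If $pS\le n^{\vartheta}L^{-C}$ with $C$ large, Propositions A.2(b) and A.3(b) show that the average over $j$ of $\mathrm{TV}\{\mathsf L(0),\mathsf L(\mu)\}$ tends to zero. As $r/8>r_nL^k$, the theorem follows. □

### A.2. Preliminaries

We use three standard facts about splines. They approximate $m_1$ uniformly to order $N^{-s}$. The banded matrix $\mathbf G=NE\,\mathbf b\mathbf b^T$ has eigenvalues bounded away from zero and infinity. For these two facts see [3]. Finally, the inverse of such a matrix has uniformly bounded absolute row sums [4].

**Lemma A.1.** *The law of at most $n$ rounded observations, with indices at least $q$ apart, is within $e^{-c_1L^5}$ in total variation of the law of independent copies. For independent data, rounding changes the results of Steps 1 and 2 by at most $e^{-L^3}$, with probability $1-O(1/n)$.*

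**Proof.** A rounded observation takes at most $e^{CL^4}$ values. For each value, the conditional probability given the past at lag $q$ differs from the unconditional probability by at most $2\alpha(q)$ in $L^1$. Summing over values and observations proves the first claim.

With probability $1-O(1/n)$, no response is clipped and no covariate is rounded across a cell boundary. Let the exact computation use the same acceptance test as the rounded one. Accepted Gram matrices have bounded inverses, so a sweep magnifies errors by at most $n^C$. Errors pass through at most two successive runs, and medians and averages do not enlarge them. The total error is at most $e^{CL^3}2^{-L^4}$. □

We may therefore analyze Steps 1 and 2 in exact arithmetic, with an unlimited supply of independent data. The data budget is checked in Section A.3.

Lemma A.1 also gives the following bound. If $|v|\le B$ and $E(v^2\mid X_1)\le\sigma^2$, then for a sum over $n''\le n$ consecutive indices, with probability $1-o(1)$,
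$$\max_J\Big|\sum_i\big\{Nb_J(X_{i1})v_i-E(Nb_Jv)\big\}\Big|\lessapprox\sigma(n''N)^{1/2}+BN. \tag{A.2}$$
To see this, split the indices into residue classes modulo $q$ and apply Bernstein's inequality to each class. If the indices exceed $n_0+q$, each class may be appended to the retained observations of Steps 1 and 2, so $v$ may depend on the pilot. The functions $v$ used below are built from Hölder functions, piecewise polynomials and clipped errors, so rounding affects them negligibly.

**Lemma A.2.** *Let $u$ be the result of a run on $R=\sum_\gamma\rho_\gamma(X_\gamma)+\varepsilon$, with independent data. Suppose that $\|\rho_\gamma\|_\infty\le\delta$, where $K^{-\beta}\le\delta\lesssim1$, and that each $\rho_\gamma$ is within $O(K^{-\beta})$ of $V_K$ in the supremum norm. Suppose also that $D\le K_0\le K\le n$ and $M\ge D^2K/K_0$. Put $\langle u,v\rangle=\sum_\gamma E\,u_\gamma(X_\gamma)v_\gamma(X_\gamma)$ for fixed functions $u,v$. Then there are constants $t_\gamma$ with sum zero such that, for all square integrable $v$,*
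$$\|Eu_\gamma-\rho_\gamma-t_\gamma\|_\infty\lesssim K^{-\beta},\qquad \operatorname{Var}\langle v,u\rangle\lessapprox\frac{B\|v\|^2}{K_0},\qquad E\|u\|^2\lessapprox\delta^2+\frac{KB}{K_0}.$$
*Here $B=\delta^2+1/M$ in general, and $B=1/M$ if $K=K_0$. Moreover $|t_\gamma|\lessapprox\delta$.*

**Proof.** Let $\mathbf P_\gamma$ be the $L^2$ projection onto $V_K$ in the variable $X_\gamma$, and let $\hat{\mathbf P}_\gamma F$ be the local fit of $F$. The coefficients of their difference on a cell $c$ are an inverse Gram matrix times an average of $M$ centered independent vectors. Acceptance has probability at least $1/2$, so
$$E\sup_{x\in c}|\hat{\mathbf P}_\gamma F-\mathbf P_\gamma F|^2\lesssim M^{-1}E(F^2\mid X_\gamma\in c). \tag{A.3}$$

Acceptance depends only on the values of $X_\gamma$. Hence the map $\tilde{\mathbf P}_\gamma F=E\hat{\mathbf P}_\gamma F$, defined cell by cell, is linear, fixes $V_K$ and annihilates $\varepsilon$. By (A.3), $\|\tilde{\mathbf P}_\gamma-\mathbf P_\gamma\|\lesssim M^{-1/2}$ and $\|\tilde{\mathbf P}_\gamma F\|_\infty^2\lesssim\max_cE(F^2\mid X_\gamma\in c)$. By (A4), for $j\ne\gamma$ it therefore maps functions of $X_j$ boundedly from $L^2$ to $L^\infty$.

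Write $u_+=\sum_\gamma u_\gamma(X_\gamma)$. On $V_K^d$ define $(\mathbf Tu)_\gamma=u_\gamma-d^{-1}\mathbf P_\gamma u_+$, and define $\tilde{\mathbf T}$ in the same way from $\tilde{\mathbf P}_\gamma$. Both fix the space $\mathcal N$ of constant vectors with sum zero. The operator $\mathbf T$ is self-adjoint, and by (A4),
$$\operatorname{dist}(u,\mathcal N)^2\lesssim\langle u,u-\mathbf Tu\rangle=d^{-1}\|u_+\|^2\le\|u\|^2 .$$
Since $\|\tilde{\mathbf T}-\mathbf T\|\lesssim1/D$, we get $\|\tilde{\mathbf T}^k\|\le2$ for $k\le J_n$, and $\tilde{\mathbf T}$ has norm at most $1-c_1$ modulo $\mathcal N$.

Let $\rho^*\in V_K^d$ approximate $\rho$ as assumed, let $u^k$ be the iterate after $k$ sweeps, and put $e^k=Eu^k-\rho^*$. The weight $K/K_0$ makes the selection of cells unbiased. Hence
$$e^{k+1}=\tilde{\mathbf T}e^k+d^{-1}\big\{\tilde{\mathbf P}_\gamma(\rho-\rho^*)_+\big\}_{\gamma}.$$
It follows that $\|e^k\|\lesssim J_n\delta$ and $\operatorname{dist}(e^k,\mathcal N)\lesssim(1-c_1)^k+K^{-\beta}$. The $L^2$ to $L^\infty$ bound also gives
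$$\operatorname{osc}e^{k+1}_\gamma\le(1-d^{-1})\operatorname{osc}e^k_\gamma+C\{\operatorname{dist}(e^k,\mathcal N)+K^{-\beta}\}.$$
As $J_n\ge L^2$, these inequalities prove the claims about $Eu$ and $t_\gamma$.

For the variance, let $\eta^k=u^{k+1}-E(u^{k+1}\mid\text{past})$ and
$$W_k=\sup_{\|v\|\le1}E\langle v,u^k\rangle^2,\qquad B_k=\delta^2+W_k+(1+E\|u^k\|^2)/M .$$
For $j\ne\gamma$, each local coefficient of $\mathbf P_\gamma u^k_j$ is the inner product of $u_j^k$ with a bounded nonrandom function. With (A.3), this shows that every local fit has mean squared supremum $\lesssim B_k$. Given the past, distinct coarse cells contribute independently. Therefore
$$E\langle v,\eta^k\rangle^2\lesssim B_k\frac K{K_0}\sum_{\gamma,c}\Big(\int_c|v_\gamma|\Big)^2\lesssim\frac{B_k\|v\|^2}{K_0}.$$
If $K=K_0$ there is no random selection, and (A.3) allows us to omit $\delta^2+W_k$ from $B_k$.

Now $u^k-Eu^k=\sum_{i<k}\tilde{\mathbf T}^{k-1-i}\eta^i$ is a sum of martingale differences. With $B^*=\max_{i<k}B_i$, we obtain $\operatorname{Var}\langle v,u^k\rangle\lesssim J_nB^*\|v\|^2/K_0$. Since $V_K^d$ has dimension $O(K)$,
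$$W_k\lesssim J_n^2\delta^2+J_nB^*/K_0,\qquad E\|u^k\|^2\lesssim J_n^2\delta^2+J_nKB^*/K_0 .$$
Both $J_n/K_0$ and $J_nK/(K_0M)$ tend to zero, so induction gives $B_k\lessapprox B$. □

The next lemma is the main tool for the lower bounds. It imitates a Gaussian shift while keeping both conditional marginals fixed.

**Lemma A.3.** *Let $\mathcal H\subset\mathcal W$ be $\sigma$-fields, and let $V=(V_c)_{c\le K}$ and $Z=(Z_c)_{c\le K}$ be such that $V$ and $(\mathcal W,Z)$ are independent given $\mathcal H$. Let $F_c$ be a function of $V_c$ with $|F_c|\le3$. Let $\tau_c$ be $\mathcal W$-measurable with $0\le L\tau_c\le\Gamma\le1/30$. Suppose that, given $(\tau_c,V_c)$, $Z_c$ is standard normal when $\tau_c>0$. Put*
$$G_c=\tau_cZ_c1(|Z_c|\le L),\qquad \bar F_c=E(F_c\mid\mathcal H,V_{<c}),\qquad \bar G_c=E(G_c\mid\mathcal W,Z_{>c}),$$
$$\ell=\prod_c\{1+(F_c-\bar F_c)(G_c-\bar G_c)\},\qquad \Lambda=\prod_c\exp(\tau_cF_cZ_c-\tau_c^2F_c^2/2).$$
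*Then $\ell>0$, $E(\ell\mid\mathcal W,V)=E(\ell\mid\mathcal W,Z)=1$, and*
$$E\,\ell\log(\ell/\Lambda)\lesssim\sum_cE\big(F_c^2\bar G_c^2+\bar F_c^2G_c^2+L^4\tau_c^4F_c^4\big)+Ke^{-L^2/4}.$$

**Proof.** Call the factors $\ell_c$ and $\Lambda_c$. The factor $\ell_c$ lies in $[1/2,3/2]$ and depends only on $\mathcal W$, $V_{\le c}$ and $Z_{\ge c}$.

By conditional independence, integrating out $Z_1,Z_2,\dots$ in this order removes $\ell_1,\ell_2,\dots$. Integrating out $V_K,V_{K-1},\dots$ removes $\ell_K,\ell_{K-1},\dots$. This proves the two identities. Stopping both procedures at $c$ gives $E(\ell\mid\mathcal W,V_{\le c},Z_{\ge c})=\ell_c$. As $E\ell_c=E\Lambda_c=1$,
$$E\,\ell\log(\ell/\Lambda)=\sum_cE\,\ell_c\log(\ell_c/\Lambda_c)\le\sum_cE\{(\ell_c-\Lambda_c)^2/\Lambda_c\}.$$

The event $|Z_c|>L$ contributes $O(e^{-L^2/4})$ to the $c$th term. Outside it, $\Lambda_c\ge1/2$ and $|\Lambda_c-1-F_cG_c|\lesssim L^2\tau_c^2F_c^2$. Finally,
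$$\ell_c-1-F_cG_c=-F_c\bar G_c-\bar F_c(G_c-\bar G_c),$$
and $E\bar F_c^2(G_c-\bar G_c)^2\le E\bar F_c^2G_c^2$. □

**Lemma A.4.** *Let $\zeta(x)=\min(x^2,|x|)$. If bounded random variables $x,y\ge-1$ satisfy $Exy=0$, then*
$$E\big[(2+x)(1+y)1\{\max(x,y)>1\}\big]\le6E\{\zeta(x)+\zeta(y)\}.$$

**Proof.** If $xy<0$, the negative factor has modulus at most one, so $(xy)_-\le\zeta(x)+\zeta(y)$. Also $E(xy)_+=E(xy)_-$. On the stated event,
$$(2+x)(1+y)\le5\max(x,y)+(xy)_+\le5\{\zeta(x)+\zeta(y)\}+(xy)_+. \qquad\square$$

### A.3. Proof of Proposition A.1

Except with probability $e^{-c_1L^2}$, every local fit needs at most $L^2$ batches, and every run uses $O(J_nKML^2)$ retained observations. In Step 1, $K_0M_0$ replaces $KM$. Steps 1 and 2 then use $O(n_0/L)$ original observations, so they finish within their budget.

At any time we store the pilot, one run, the inputs to the medians and a banded Gram matrix. These amount to $\lessapprox K_0+N$ numbers. Each observation affects $\lessapprox1$ of them. This gives the memory and time bounds.

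By (A5), $M_0\ge D^2$, so Lemma A.2 applies to Step 1. A local coefficient has the form $\langle v,u\rangle$ with $\|v\|^2\lesssim K_0$, so its variance is $\lessapprox1/M_0$. The median of $2J_n+1$ independent copies lies within two standard deviations of the mean, except with probability $e^{-c_1L^2}$. Hence the residual components in Section 3 can be chosen with $\|\rho_\gamma\|_\infty\le\delta$, where $\delta\ge K_0^{-\beta}$ and, by (A5),
$$\delta^2\lessapprox K_0^{-2\beta}+DK_0/n\lesssim1/M .$$

Condition on the pilot, which lies in $V_K^d$, and apply Lemma A.2 to Step 2. We have $B\lessapprox1/M$ and $E\|u\|^2\lessapprox D^{-2}$. Take $\rho_-=\sum_{\gamma\ge2}(\rho_\gamma+t_\gamma)$. Every group mean then has expectation $\boldsymbol\Psi+O(K^{-\beta})$ in each coordinate.

For $\gamma\ge2$, the function $NE\{b_J(X_1)\mid X_\gamma\}$ is bounded, and $N^2E\{b_J^2(X_1)\mid X_\gamma\}\lesssim N$. So the variance of each coordinate of a group mean is
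$$\lessapprox\frac1{n_1}\Big(\frac1{MK_0}+\frac N{D^2MK}\Big)\lessapprox\frac{DK}{nK_0}+\frac N{nD}.$$
Taking medians bounds $\|\hat{\boldsymbol\Psi}-\boldsymbol\Psi\|_\infty$ by the first bound in the proposition.

By (A.2), the entries of $\hat{\mathbf G}-\mathbf G$ are $\lessapprox(N/n)^{1/2}$, so $\hat{\mathbf G}^{-1}$ has bounded absolute row sums. Since $\|\rho_-\|_\infty\lessapprox1/D$, (A.2) also shows that the middle term of (4) is $\lessapprox(N/n)^{1/2}/D$.

It remains to compare the two oracle smoothers. Let $g$ be the population spline projection of $m_1$. The facts in Section A.2 give $\|g-m_1\|_\infty\lesssim N^{-s}$. The residual $e_i=Y_{i1}-g(X_{i1})$ satisfies $E\mathbf be=0$.

Clip $\varepsilon_i$ at $B_n=n^{1/(2+\delta_0)}L$. With probability $1-o(1)$ this changes no error, and it changes conditional means by $O(B_n/n)$. Since $\delta_0>1/s$, we have $B_n\le n^{-c_1}(n/N)^{1/2}$. Now (A.2) gives
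$$\Big\|\sum_{i\le n_0+q}N\mathbf b(X_{i1})e_i\Big\|_\infty\lessapprox(nN/D)^{1/2},\qquad \Big\|\sum_{i>n_0+q}N\mathbf b(X_{i1})e_i\Big\|_\infty\lessapprox(nN)^{1/2}.$$
Each of $\tilde m_1-g$ and $\tilde m_1'-g$ equals $\mathbf b^T\mathbf G^{-1}$ times the relevant average of $N\mathbf be$, with remainder $\lessapprox N/n$. This proves the bound for $\tilde m_1-m_1$, and it shows that $\|\tilde m_1-\tilde m_1'\|_\infty\lessapprox\{N/(nD)\}^{1/2}$.

Finally, $E_n'\tilde m_1'$ is the average of the oracle responses in Step 3. It is $\lessapprox n^{-1/2}$ in absolute value, by the argument for (A.2) without the spline factor. Since $N\ge D$, centering preserves the bound. □

### A.4. Proofs of Propositions A.2 and A.3

Represent the error at time $t$ as
$$\varepsilon_t=(3i_n)^{-1/2}\sum_{c,i}\xi_{t,c,i},$$
with independent standard normal variables $\xi_{t,c,i}$. Here $1\le i\le i_n$, and $c$ runs over the cell of $X_{t2}$ and its two neighbors, with dummy neighbors at the ends.

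The *design* in an interval $I$ consists of the arrival times, covariates and labels. Let $\omega_I$ consist of this design and the corresponding $\xi$'s. The *states at a time* are the algorithm's $p$ states at that time, one from each pass. The states at three fixed times have entropy at most some $H\lesssim pSL$.

We use the usual rectangle property of communication protocols. Suppose that the drift is $0$ or $\mu$, and partition $[0,n']$ into intervals.

**(R)** *Given $A$ and the states at all endpoints, the $\omega_I$ are independent. The law of $\omega_I$ is its law given $A$, conditioned on carrying each entry state of $I$ to the corresponding exit state.*

Indeed, the $\omega_I$ are independent given $A$, and prescribing a consistent list of states imposes one separate condition on each $\omega_I$.

**Proof of Proposition A.2.** Let $P$ be the joint law of all variables, with the algorithm run on drift $\mu$ in case (a) and on drift $0$ in case (b). Expectations without a subscript refer to $P$.

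*The target measure.* For $I$ of generation $i\ge1$ and $t\in I$, put
$$\theta_{t,c}=\pm(3i_n)^{1/2}r'a_c\chi_{c,t}U_{c,I},$$
with the plus sign in (a) and the minus sign in (b). Reset these coefficients to zero if $I$ has more than $(1+T_i/K)L^2$ arrivals in cells $c-1,c,c+1$. By the Poisson tail bound, no reset occurs anywhere, with probability $1-o(1)$.

Let $V_c$ indicate that $c$ is touched during $I'$, and put
$$\tau_c^2=\sum_{t\in I}\theta_{t,c}^2,\qquad Z_c=\tau_c^{-1}\sum_{t\in I}\theta_{t,c}\xi_{t,c,i},\qquad F_c=U_{c,I'}-1,$$
with $Z_c=0$ if $\tau_c=0$. Then $L\tau_c\le\Gamma$, where $\Gamma^2\lessapprox r^2(1+T_i/K)$, so $\Gamma\to0$.

Let $\mathcal H_I$ be generated by $A$ and the states at the three endpoints of $I$ and $I'$. Let $\mathcal W_I$ add the design in $I$ and the normal variables in $I$ whose last index is below $i$. By (R), Lemma A.3 applies. Call its two products $\ell_I$ and $\Lambda_I$.

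The measure $P'=(\prod_I\Lambda_I)P$, with the product over all generations $i\ge1$, shifts $\xi_{t,c,i}$ by $\theta_{t,c}F_c$. By (7), the output law under $P'$ is within $o(1)$ of $\mathsf L(w)$ in (a), and of $\mathsf L(\mu-w)$ in (b).

*A measure with the same output law as $P$.* Let $Q_i$ be $P$ multiplied by all $\ell_I$ of generations $1,\dots,i$, with $Q_0=P$. Let $\mathcal G_i$ be generated by all $\mathcal W_I$ of generation $i$. These $\sigma$-fields increase, and the density of $Q_{i-1}$ is $\mathcal G_i$-measurable.

By (R) and Lemma A.3, the $\ell_I$ of generation $i$ are independent given $\mathcal G_i$, with conditional mean one. Hence $Q=Q_{i_n}$ is a probability measure. It agrees with $Q_i$ on $\mathcal G_{i+1}$ for $i<i_n$. In particular it agrees with $P$ on $\mathcal G_1$, which determines the output.

We claim that, for $I$ of generation $i$, the triple consisting of $A$, $\omega_I$ and the endpoint states of $I$ has the same law under $Q_i$ as under $P$. This is trivial for $i=0$. Suppose that it holds for generation $i-1$, and let $\mathcal F$ be generated by this triple for the parent $I\cup I'$. The midpoint states are $\mathcal F$-measurable, and therefore so are $\ell_I$ and $\ell_{I'}$. Given $\mathcal G_i\vee\mathcal F$, the other factors of generation $i$ integrate to one. Thus, for $\mathcal F$-measurable $\phi$,
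$$E_{Q_i}\phi=E_{Q_{i-1}}(\ell_I\ell_{I'}\phi)=E(\ell_I\ell_{I'}\phi).$$

Recall that $\omega_I$ and $\omega_{I'}$ are independent given $\mathcal H_I$. If $\phi$ depends only on $\mathcal W_{I'}$ and $\omega_I$, the first identity of Lemma A.3 removes $\ell_{I'}$, leaving
$$E_{Q_i}\phi=E(\ell_I\phi). \tag{A.4}$$
If $\phi$ depends only on $\mathcal H_I$ and $\omega_I$, the second identity then removes $\ell_I$. This proves the claim.

Applying (A.4) to $\phi=\log(\ell_I/\Lambda_I)$ gives
$$\mathrm{KL}(Q\,\|\,P')=\sum_IE\,\ell_I\log(\ell_I/\Lambda_I). \tag{A.5}$$
Every expectation on the right is under $P$.

*The cost of one interval.* Fix $I$ of generation $i$. The $V_c$ are independent Bernoulli variables with mean $\delta=1-e^{-\lambda T_i}\le\lambda T_i$, independent of $A$. Also $F_c=e^{\lambda T_i}(\delta-V_c)$.

Let $O_c$ indicate that $I$ has an arrival in cells $c-1,c,c+1$. It has mean $\delta_c'\le\delta'=\min(1,3T_i/K)$, and $\tau_c=0$ unless $O_c=1$. Define $x_c,y_c,u_c,v_c$ by
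$$E(V_c\mid\mathcal H_I)=\delta(1+x_c),\qquad E(O_c\mid\mathcal H_I)=\delta_c'(1+y_c),$$
$$u_c=E(\bar F_c^2\mid\mathcal H_I),\qquad v_c=\Gamma^{-2}E(\bar G_c^2\mid\mathcal H_I).$$
Put $\mathcal I_I=\mathrm I(V;\mathcal H_I)$. The chain rule and Pinsker's inequality give
$$\sum_cEu_c\lesssim\mathcal I_I,\qquad \sum_cEv_c\lesssim H. \tag{A.6}$$
For the second bound, condition on all generators of $\mathcal W_I$ except the states. The $Z_c$ are then independent, the $G_c$ are centered, and the states add at most $H$ units of information.

The KL divergence of Bernoulli$\{\delta(1+x)\}$ from Bernoulli$(\delta)$ is $\gtrsim\delta\zeta(x)$. The $O_c$ are independent of $A$, and are mutually independent within each residue class modulo three. Superadditivity of information for independent variables therefore gives
$$\sum_c\delta E\zeta(x_c)\lesssim\mathcal I_I,\qquad \sum_c\delta_c'E\zeta(y_c)\lesssim H. \tag{A.7}$$

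The variables $V_c$ and $O_c$ are independent, both unconditionally and given $\mathcal H_I$. Hence $Ex_cy_c=0$. We also have
$$u_c\le E(F_c^2\mid\mathcal H_I)\lesssim\delta(2+x_c),\qquad v_c\le\Gamma^{-2}E(G_c^2\mid\mathcal H_I)\le\delta_c'(1+y_c).$$
Use conditional independence, and split according to whether $\max(x_c,y_c)>1$. This gives
$$\Gamma^{-2}E(F_c^2\bar G_c^2+\bar F_c^2G_c^2)\lesssim\delta Ev_c+\delta_c'Eu_c+\delta\delta_c'E\big[(2+x_c)(1+y_c)1\{\max(x_c,y_c)>1\}\big].$$
Moreover $EL^4\tau_c^4F_c^4\lesssim\Gamma^4\delta\delta'$. Lemmas A.3 and A.4, with (A.6) and (A.7), now yield
$$E\,\ell_I\log(\ell_I/\Lambda_I)\lesssim\Gamma^2(\delta'\mathcal I_I+\delta H)+K\Gamma^4\delta\delta'+Ke^{-L^2/4}. \tag{A.8}$$

*Summation.* In (a), $\mathcal I_I\le H=H/N$. In (b), neither $P$ nor $\mathcal H_I$ depends on $j$, and the vectors $V$ for distinct bins are independent of each other and of $A$. Hence the average of $\mathcal I_I$ over $j$ is at most $H/N$.

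Generation $i$ has $n'/T_i$ intervals, and
$$\Gamma^2\lessapprox r^2T/K,\qquad \Gamma^2\delta'\lessapprox r^2T_i/K,\qquad \delta\le T_i/(2NK).$$
So the main terms of (A.8), summed over one generation and averaged over $j$, are
$$\lessapprox\frac{n'r^2pS}{NK}+\frac{n'r^2TpS}{NK^2}+\frac{n'r^4T^2}{NK^2}\lesssim\Delta .$$
There are $O(L)$ generations and polynomially many intervals. The result follows from (A.5), Pinsker's inequality and Jensen's inequality. □

**Proof of Proposition A.3.** (a) Let $P$ correspond to drift $0$. For each block $I$, put $\theta_{t,c}=(3i_n)^{1/2}r'\chi_{c,t}U_{c,I}$, with the same reset rule as above. Define $\tau_c$ and $Z_c$ from these coefficients and the variables $\xi_{t,c,1}$. Then $\Gamma^2\lessapprox r^2$.

Take $V_c=F_c=a_c$, and let $\mathcal H=\mathcal W$ be generated by the design in $I$ and the endpoint states of $I$. With drift $0$, the input in $I$ is a function of $\omega_I$ alone. Condition on $A$, the whole design and the states at all block endpoints. By (R), the normal variables of different blocks are then independent, and the law of those in $I$ depends only on $\mathcal H$.

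Thus Lemma A.3 applies, and $Q=(\prod_I\ell_I)P$ has output law $\mathsf L(0)$. The measure $P'=(\prod_I\Lambda_I)P$ has output law within $o(1)$ of $\mathsf L(w)$. Integrating out the other blocks shows that (A.5) holds, with the sum over blocks.

Given the design in $I$, the signs are independent, and those of untouched cells are uniform. For touched cells, $G_c=0$. The chain rule and Pinsker's inequality therefore give
$$\sum_cE\bar F_c^2G_c^2\lesssim\Gamma^2H,\qquad \sum_cEF_c^2\bar G_c^2\lesssim\Gamma^2H .$$
Apart from the exponentially small remainder, each of the $n'/K$ blocks costs $\lessapprox r^2pS+Kr^4$. The total is $\lessapprox\Delta$.

(b) There is now a single block. Condition on the design and on all signs except the $a_c$ of untouched cells. The remaining signs are independent and uniform. The drifts $\mu$ and $\mu-w$ have the same known part. Their unknown parts are $\sum a_c\chi_{c,t}$, summed over untouched $c$, multiplied by $r$ and by $r-r'e^{\lambda T}=O(r)$ respectively.

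Realize the term for $c$ as a shift of the vector $(\xi_{t,c,1})_t$. These vectors are disjoint for distinct $c$. Under either drift their joint law is a product of mixtures
$$\tfrac12N(\mathbf v_c,\mathbf I)+\tfrac12N(-\mathbf v_c,\mathbf I),$$
where $\max_c\|\mathbf v_c\|^2\lessapprox r^2n/K$ with probability $1-o(1)$. The chi-square distance of such a mixture from $N(0,\mathbf I)$ is $\cosh\|\mathbf v_c\|^2-1\lesssim\|\mathbf v_c\|^4$. Both products therefore have KL divergence $\lessapprox n^2r^4/K$ from the same law. Pinsker's inequality and the triangle inequality finish the proof. □

## References

[1] R. Chen, R.S. Tsay, Nonlinear additive ARX models, J. Amer. Statist. Assoc. 88 (1993).

[2] X. Chen, J.M. Klusowski, Stochastic gradient descent for nonparametric additive regression, arXiv:2401.00691.

[3] C. de Boor, A Practical Guide to Splines, Springer, New York, 2001.

[4] S. Demko, Inverses of band matrices and local convergence of spline projections, SIAM J. Numer. Anal. 14 (1977) 616–619.

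[5] I. Diakonikolas, T. Gouleakis, D.M. Kane, S. Rao, Communication and memory efficient testing of discrete distributions, COLT 2019, arXiv:1906.04709.

[6] K. Gregory, E. Mammen, M. Wahl, Statistical inference in sparse high-dimensional additive models, arXiv:1603.07632.

[7] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz, Communication complexity of estimating correlations, STOC 2019, arXiv:1901.09100.

[8] J. Horowitz, J. Klemelä, E. Mammen, Optimal estimation in additive regression models, Bernoulli 12 (2006) 271–298.

[9] D. Kim, C. Choi, Simultaneous inference for additive regression, arXiv:2610.41442.

[10] Q. Li, X. Lyu, Multi-pass streaming lower bounds for uniformity testing, arXiv:2511.03960.

[11] L.-H. Lim, J. Weare, Fast randomized iteration: diffusion Monte Carlo through the lens of numerical linear algebra, SIAM Rev. 59 (2017) 547–587.

[12] O.B. Linton, Efficient estimation of additive nonparametric regression models, Biometrika 84 (1997) 469–473.

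[13] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[14] M. Quan, Z. Lin, Optimal one-pass nonparametric estimation under memory constraint, arXiv:2208.08668.

[15] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electron. J. Stat. 3 (2009) 1305–1321.

[16] O. Shamir, Fundamental limits of online and distributed algorithms for statistical learning and estimation, Adv. Neural Inf. Process. Syst. 27 (2014).

[17] Q. Song, L. Yang, Oracally efficient spline smoothing of nonlinear additive autoregression models with simultaneous confidence band, J. Multivariate Anal. 101 (2010) 2008–2025.

[18] M. Wahl, A theory of nonparametric regression in the presence of complex nuisance components, arXiv:1403.1088.

[19] L. Wang, L. Yang, Spline-backfitted kernel smoothing of nonlinear additive autoregression model, Ann. Statist. 35 (2007) 2474–2503.

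[20] Y. Yang, F. Yao, Online generalized additive model, arXiv:2112.09497.

[21] T. Zhang, N. Simon, A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids, arXiv:2104.00846.
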